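\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bL}{\mathbf{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Unregularized maximum likelihood estimation of arbitrary elastic networks from single-trajectory data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ Brownian particles joined by springs, with a separate unknown stiffness for each pair, observed along one trajectory of length $t$. We prove a sharp oracle inequality for the maximum likelihood estimator of all $\binom N2$ stiffnesses, computed without any penalty. If each particle has at most $k$ neighbors, the integrated squared error of the estimated forces is $O(Nk\log N)$. The constant is universal: the bound holds for every graph, all stiffnesses and all $t$, with no spectral gap, mixing or restricted eigenvalue assumption. The same estimator attains the minimax rate for both sparse and dense networks, and it is consistent after a time of order $\log N$. The symmetry responsible for this is Newton's third law. If that constraint is dropped from the estimator, its error can grow by a power of $N$.
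\end{abstract}

\section{Introduction}

Learning the forces in a large particle system from one observed trajectory is a high-dimensional regression problem with dependent data. Chen~\cite{Chen} showed that for a quadratic mean-field interaction this problem needs no regularization: the maximum likelihood estimator (MLE) has the optimal rate jointly in the number of particles and the observation time. In that model the particles are exchangeable, and the number of parameters does not grow with $N$. The elastic network models of proteins that motivate it~\cite{HBE} have neither property, since each atom has its own contacts. In this paper we show that the unregularized MLE remains optimal, simultaneously in $N$ and $t$, when the whole network is unknown.

\subsection{Elastic networks of $N$ particles}

Consider $N\ge2$ particles in $\R^d$ with the potential energy $\frac12\sum_{i<j}w_{ij}|x^i-x^j|^2$, where the stiffnesses $w_{ij}=w_{ji}\ge0$ are unknown. They evolve according to
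\begin{equation}\label{eq:model}
\rd X^i_s=\sum_{j\ne i}w_{ij}(X^j_s-X^i_s)\,\rd s+\sigma\,\rd W^i_s,\qquad i=1,\dots,N,
\end{equation}
where $W^1,\dots,W^N$ are independent standard Brownian motions in $\R^d$. The MLE does not depend on $\sigma$ and is invariant under rescaling of $X$, so we set $\sigma=1$. Writing the positions as the rows of an $N\times d$ matrix gives
\begin{equation}\label{eq:OU}
\rd X_s=-LX_s\,\rd s+\rd W_s,
\end{equation}
where $L$ is the graph Laplacian: $L_{ij}=-w_{ij}$ for $i\neq j$ and $L_{ii}=\sum_{j\neq i}w_{ij}$. We observe $(X_s)_{0\le s\le t}$ and estimate $L$. We also treat matrix-valued stiffnesses $\Theta_{ij}$, for which the model of~\cite{Chen} is the case $\Theta_{ij}=\Theta/N$.

\subsection{Gaussian free field: a substitute for the mean-field limit}

A general network cannot be decoupled into independent particles. It may be disconnected, its stiffnesses may span many orders of magnitude, and many of its modes may not relax before time $t$. Even a chain with unit springs needs a time of order $N^2$ to equilibrate.

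Our reference object is instead the \emph{Gaussian free field} with mass $\mu>0$, together with its norm:
\begin{equation}\label{eq:gff}
g\sim N\big(0,(L+\mu I)^{-1}\big),\qquad \|\nu\|_\mu^2=\nu^T(L+\mu I)^{-1}\nu=\E(\nu\cdot g)^2,\quad \nu\in\R^N.
\end{equation}
Once its lowest $n=\mu t$ temporal frequencies are removed, the trajectory behaves for our purposes like $dt$ independent copies of $g$. Each removed frequency adds $O(Nd)$ to the error, so the optimal rate forces $\mu t$ to stay of order $\log N$ on a network of bounded degree. The covariance of $g$ can then be arbitrarily ill conditioned. The main step of the paper is an inequality for $g$ that does not depend on its conditioning (Lemma~\ref{lem:tilt}).

\subsection{Existing literature}

Sparse drift matrices of Ornstein--Uhlenbeck (OU) processes are usually estimated with a penalty. Support recovery by the Lasso, including for Laplacians with an added confinement, was studied in~\cite{BIM}. Oracle inequalities and minimax rates for the Lasso, Dantzig and Slope estimators were obtained in~\cite{GM,CMP,DS}. These results assume ergodicity, and their tuning parameters and constants depend on the stationary covariance. Zero eigenvalues are allowed in~\cite{MPP}, which treats low-rank drifts with ridge and nuclear-norm penalties. For stable symmetric systems in discrete time, a moment estimator achieves small entrywise error from $O(\log N)$ observations~\cite{VLV}.

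Sign constraints can replace a penalty in linear regression, under positivity and compatibility conditions on the design~\cite{Mei,SH}. For independent Gaussian samples, the MLE of a precision matrix constrained to be an $M$-matrix~\cite{SGJ} or a Laplacian~\cite{Pav} is consistent in high dimension at a slow, square-root rate. In the $M$-matrix case the MLE provably fails to adapt to sparsity, even for a diagonal truth~\cite[Theorem 4]{SGJ}. Greedy algorithms learn attractive Gaussian graphical models from independent samples without condition number bounds~\cite{KKMM}. We are not aware of a published result showing that an unpenalized estimator attains the sparse minimax rate from a trajectory, uniformly over all networks.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm, and $\|\cdot\|$ for the operator norm or the norm of $L^2[0,t]$. The dual of a norm $p$ is $p^*$. The $i$-th row of a matrix $A$ is $A_i$, viewed as a vector, and $A^+$ is the pseudoinverse. The symbol $dt$ is always the product of $d$ and $t$. The letters $C,c$ denote positive universal constants that may change from line to line.

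Let $\cL$ be the cone of all Laplacians with nonnegative stiffnesses. Let $\cL_k\subset\cL$ consist of the networks in which each particle has at most $k$ neighbors, and let $\cL_{k,D}=\{L\in\cL_k:\max_iL_{ii}\le D\}$. Note that $\|L\|\le2\max_iL_{ii}$. Finally, put
\[
\cC_k=\Big\{\nu\in\R^N:\ \sum_j\nu_j=0\ \text{ and $\nu$ has at most $k+1$ positive entries}\Big\}.
\]

\section{Maximum likelihood estimation}\label{sec:mle}

For $\nu\in\R^N$ and $A\in\R^{N\times N}$, define
\[
\|\nu\|_X^2=\int_0^t|\nu^TX_s|^2\,\rd s,\qquad M_i(\nu)=\sum_j\nu_j\int_0^tX^j_s\cdot\rd W^i_s,
\]
and $\|A\|_X^2=\sum_i\|A_i\|_X^2$, $M(A)=\sum_iM_i(A_i)$. Thus $\|A-L\|_X^2$ is the squared error of the forces predicted by $A$, summed over the particles and integrated along the trajectory. By Girsanov's theorem, the log-likelihood given $X_0$ is
\begin{equation}\label{eq:lik}
\ell(A)=-\int_0^t\tr\big[(AX_s)^T\rd X_s\big]-\tfrac12\|A\|_X^2=\tfrac12\|L\|_X^2-\tfrac12\|A-L\|_X^2-M(A).
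\end{equation}
The MLE maximizes it over the entire model:
\[
\hat L=\argmax_{A\in\cL}\ \ell(A).
\]

\begin{rem}[Computing the MLE]
Almost surely, $\nu^TX$ has quadratic variation $dt\,|\nu|^2$ for all $\nu$, so $\|\cdot\|_X$ is a norm. Hence $\hat L$ exists and is unique for every $t>0$. It solves a nonnegative least squares problem in the variables $(w_{ij})_{i<j}$.
\end{rem}

We now explain why the MLE works. Since $\ell$ is quadratic and $\cL$ is convex, $\ell(\hat L)-\ell(B)\ge\frac12\|\hat L-B\|_X^2$ for all $B\in\cL$. As in shape-constrained regression~\cite{Bel}, this gives
\begin{equation}\label{eq:basic}
\|\hat L-L\|_X^2\le\|B-L\|_X^2+2|M(\Delta)|-\|\Delta\|_X^2,\qquad\Delta=\hat L-B.
\end{equation}
For $B\in\cL_k$, the rows of $\Delta$ have two properties:
\begin{equation}\label{eq:rows}
\Delta_i\in\cC_k\quad\text{for all }i,\qquad\text{and}\qquad\sum_i\Delta_i=0.
\end{equation}
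The first holds because springs attract: $\Delta_{ij}\le0$ unless $j=i$ or $B_{ij}\neq0$. The second holds because $\Delta$ is symmetric with zero row sums. It says that internal forces cancel, which is Newton's third law.

The first property gives $\|\nu\|_1\le2\sqrt{k+1}\,|\nu|$ on $\cC_k$, which is the mechanism familiar from~\cite{Mei,SH}. Suppose $\max_iL_{ii}\le D$. Then $|\nu|^2\le(2D+\mu)\|\nu\|_\mu^2$ and $\E g_j^2\le1/\mu$, so the norm $p_1(\nu)=\sqrt{2\log(2N)/\mu}\,\|\nu\|_1$ satisfies
\begin{equation}\label{eq:l1}
\E p_1^*(g)\le1,\qquad p_1(\nu)^2\le16(k+1)\Big(1+\frac{2D}\mu\Big)(\log N)\,\|\nu\|_\mu^2\quad\text{for }\nu\in\cC_k.
\end{equation}
The factor $D/\mu$ grows linearly in $t$, and Theorem~\ref{thm:recip} shows that no row-by-row argument can reach the optimal rate.

The second property removes this factor. The noise $M(\Delta)$ resembles $\sqrt{dt}\sum_i\Delta_i\cdot g^{(i)}$ for copies $g^{(i)}$ of $g$, and this sum does not change if one fixed vector $b$ is added to every $g^{(i)}$. We choose $b$ so that the minimum of $g+b$ is equally likely to occur at each particle. Gaussian concentration then shows that, for any prescribed particle, a perturbation of elastic energy $O(\log N)$ moves the minimum there. This yields $\nu\cdot(g+b)\le C\sqrt{(k+1)\log N}\,\|\nu\|_\mu$ on $\cC_k$, whatever the network.

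\section{Rate of convergence}\label{sec:rate}

We allow two kinds of initialization, each described by two numbers $\tau$ and $q$.
\begin{itemize}
\item[(G)] The columns of $X_0$ are i.i.d.\ $N(0,\tau I+\tau'L^+)$ and independent of $W$, where $\tau\ge0$ and $0\le\tau'\le\frac12$. Set $q=1$.
\item[(A)] $X_0=x_0$ is an arbitrary deterministic configuration. Set $\tau=0$ and
\[
q=\log\big(e+\|L\|t\big)\,\log\big(e+\|x_0\|_F^2/(dt)\big).
\]
\end{itemize}
The following is our main result.

\begin{thm}\label{thm:main}
Let $L\in\cL$ and $t>0$, and assume (G) or (A). For an integer $k\ge0$ and $\varepsilon\in(0,1)$, put
\[
K=(k+1)\log N+\log(1/\varepsilon)+dq.
\]
If $dt\ge C\tau K$, then with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:oracle}
\|\hat L-L\|_X^2\le\inf_{B\in\cL_k}\|B-L\|_X^2+CNK.
\end{equation}
If moreover $L\in\cL_{k,D}$, then on the same event
\begin{equation}\label{eq:frob}
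\frac1N\|\hat L-L\|_F^2\le C\Big[\frac{DK}{dt}+\Big(\frac K{dt}\Big)^2\Big].
\end{equation}
\end{thm}

We make four comments on Theorem~\ref{thm:main}.

First, nothing is assumed about the network. If the particles start at the origin or in internal equilibrium ($\tau=0$ and $\tau'\in\{0,\frac12\}$), there is also no condition on $t$, and the remainder in~\eqref{eq:oracle} depends on neither $L$ nor $t$. The i.i.d.\ start $\tau>0$ needs a short minimal observation time, as it does in~\cite{Chen}. An arbitrary start costs only the additive logarithmic term $dq$. For a chain with unit springs in $\R^3$ started at the origin, \eqref{eq:frob} tends to zero as soon as $t/\log N\to\infty$, long before the chain equilibrates.

Second, the estimator does not know $k$, and it is minimax optimal for sparse and dense networks at once. The choice $k=N-1$ below imposes no sparsity.

\begin{thm}[Minimax optimality]\label{thm:minimax}
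Let $X_0=0$, $1\le k\le N-1$ and $d\le\log N\le Ddt$. Put
\[
\psi=\min\big\{k\log N,\ \sqrt{Ddt\log N}\big\},
\]
and let $\mathcal R(A)$ denote either of the losses $\|A-L\|_X^2$ and $\frac{dt}D\|A-L\|_F^2$.
\begin{itemize}
\item[(i)] For every $L\in\cL_{k,D}$, we have $\mathcal R(\hat L)\le CN\psi$ with probability at least $1-2/N$.
\item[(ii)] Let $\alpha\in(0,1)$, $k\ge4$, $\psi\le N^{1-\alpha}$ and $N\ge N_0(\alpha)$. For every estimator $\check L$ there is an $L\in\cL_{k,D}$ under which $\mathcal R(\check L)\ge c\alpha N\psi$ with probability at least $1/2$.
\end{itemize}
\end{thm}

Third, Newton's third law is needed. Let $\tilde L$ maximize $\ell$ over all matrices with zero row sums and nonpositive off-diagonal entries, symmetric or not. This only doubles the number of parameters, but it changes the rate.

\begin{thm}[Failure without reciprocity]\label{thm:recip}
Let $d=1$, $X_0=0$, and let $N$ be a multiple of $4$ with $C\log N\le t\le N$. There is an $L\in\cL_{3,3}$ such that, with probability at least $1/2$,
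\[
\|\tilde L-L\|_X^2\ge cN\sqrt{t/\log N}.
\]
\end{thm}

At $t=N$ the error of $\tilde L$ is thus at least of order $N^{3/2}/\sqrt{\log N}$, while that of $\hat L$ is $O(N\log N)$.

Fourth, the springs may be anisotropic. Replace $w_{ij}$ in~\eqref{eq:model} by symmetric positive semidefinite $d\times d$ matrices $\Theta_{ij}=\Theta_{ji}$. The stacked process in $\R^{Nd}$ solves~\eqref{eq:OU} with $(N,d)$ replaced by $(Nd,1)$ and $L$ by a block Laplacian $\bL$. Let $\hat\bL$ be the MLE over all block Laplacians.

\begin{thm}[Matrix-valued stiffnesses]\label{thm:matrix}
Let $X_0=0$ and suppose that each nonzero $\Theta_{ij}$ has condition number at most $\chi$. For $t>0$, $k\ge0$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\|\hat\bL-\bL\|_X^2\le\inf_{\mathbf B}\|\mathbf B-\bL\|_X^2+CNd\big[\chi d^2(k+1)\log(Nd)+\log(1/\varepsilon)\big],
\]
where $\mathbf B$ ranges over the block Laplacians in which each particle has at most $k$ neighbors.
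\end{thm}

Here $\chi$ measures the anisotropy of a single spring, and different springs may still have unrelated magnitudes. We do not claim that the dependence on $\chi$ and $d$ is optimal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega=4\sqrt{2(k+1)\log N}$ and $\kappa=C_1K$, where the universal constant $C_1\ge1$ is so large that $\sqrt\kappa\ge5\omega$ and $8Ne^{-\kappa}\le\varepsilon$. Put $n=\lceil C_0\kappa/d\rceil$ and $\mu=n/t$, with $C_0$ from Lemma~\ref{lem:conc}. Since $K\ge d$, we have $dn\le CK$. Let $p$ be the norm given by Lemma~\ref{lem:penalty}, and work on the event of Lemma~\ref{lem:conc} for this norm.

Let $B\in\cL_k$ and $\Delta=\hat L-B$. By~\eqref{eq:rows} and Lemma~\ref{lem:penalty},
\begin{equation}\label{eq:selfreg}
\sum_ip(\Delta_i)\le\sqrt\kappa\sum_i\|\Delta_i\|_\mu.
\end{equation}
Summing~\eqref{eq:lower} over the rows and using~\eqref{eq:selfreg}, we get $\sqrt{dt}\sum_i\|\Delta_i\|_\mu\le C\sum_i\|\Delta_i\|_X$. Summing~\eqref{eq:noise} then gives
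\[
|M(\Delta)|\le C\sqrt K\sum_i\big(\|\Delta_i\|_X+\sqrt{dt}\,\|\Delta_i\|_\mu\big)\le C\sqrt K\sum_i\|\Delta_i\|_X\le C\sqrt{NK}\,\|\Delta\|_X.
\]
Hence $2|M(\Delta)|-\|\Delta\|_X^2\le CNK$. The event does not depend on $B$, so~\eqref{eq:basic} implies~\eqref{eq:oracle}.

For~\eqref{eq:frob} we may take $D=\max_iL_{ii}$. Apply Lemma~\ref{lem:conc} a second time, with the same $\kappa$, with $n'=\max\{n,\lceil Dt\rceil\}$, and with the norm $p_1$ for the mass $\mu'=n'/t$. Then $D\le\mu'\le C(D+K/(dt))$. By~\eqref{eq:l1}, $p_1(\nu)\le\sqrt\kappa\|\nu\|_{\mu'}$ on $\cC_k$. Since $|\nu|^2\le3\mu'\|\nu\|_{\mu'}^2$, inequality~\eqref{eq:lower} yields
\begin{equation}\label{eq:RE}
|\nu|^2\le\frac C{dt}\Big(D+\frac K{dt}\Big)\|\nu\|_X^2\qquad\text{for all }\nu\in\cC_k.
\end{equation}
This step does not require $L$ to be sparse. The two events hold together with probability at least $1-8Ne^{-\kappa}\ge1-\varepsilon$. If $L\in\cL_k$, apply~\eqref{eq:RE} to the rows of $\hat L-L$ and use~\eqref{eq:oracle} with $B=L$.
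\end{proof}

In the next two proofs we use that on every even number $\ge4$ of vertices there is a $3$-regular graph whose Laplacian has second smallest eigenvalue at least $c$. This follows from~\cite{Bol} and Cheeger's inequality. We call such a graph an expander.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Note that $\log N\le\psi\le Ddt$.

(i) If $\psi=k\log N$, apply Theorem~\ref{thm:main} with $\varepsilon=1/N$. Otherwise let $l=\lceil\sqrt{Ddt/\log N}\rceil$, so that $l\log N\le2\psi$ and $Ddt/l\le\psi$. We approximate $L$ in $\cL_l$ by Maurey's sampling argument~\cite{Pis}.

Assign to each edge $ij$ in turn a subset of $[0,2D]$ of measure $w_{ij}$, disjoint from the sets already assigned to edges at $i$ or $j$. This is possible because those sets have total measure at most $2(D-w_{ij})$. The edges whose sets contain a uniform random point of $[0,2D]$ form a matching. Its unweighted Laplacian $\Lambda$ satisfies $\E\Lambda=L/(2D)$ and $\Lambda^2=2\Lambda$. Let $B\in\cL_l$ be the average of $l$ independent copies of $2D\Lambda$. For every $x\in\R^N$,
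\[
\E|(B-L)x|^2\le\frac{4D^2}l\,\E|\Lambda x|^2=\frac{4D}l\,x^TLx.
\]
In the eigenbasis of $L$, the variable $Z=\int_0^t\tr(X_s^TLX_s)\,\rd s$ is a sum of $Nd$ independent terms, each with mean at most $t/2$ and second moment at most $3t^2/4$. By Chebyshev's inequality, $Z\le2Ndt$ with probability at least $1-1/N$. On this event, some realization of $B$ satisfies
\[
\|B-L\|_X^2+\frac{dt}D\|B-L\|_F^2\le\frac{4D}l\Big(Z+\frac{dt}D\tr L\Big)\le12N\psi.
\]
Now~\eqref{eq:oracle}, with $l$ in place of $k$ and $\varepsilon=1/N$, gives $\|\hat L-L\|_X^2\le CN\psi$. Hence $\|\hat L-B\|_X^2\le CN\psi$, and~\eqref{eq:RE} gives $\frac{dt}D\|\hat L-B\|_F^2\le CN\psi$. The triangle inequality completes the proof of (i).

(ii) Let $m=\lfloor N/2\rfloor$, and leave the last particle isolated if $N$ is odd. Let $L_0$ be the Laplacian of an expander on $2m$ particles with stiffnesses $D/6$. Put
\[
l=\min\big\{k-3,\lfloor\sqrt{Ddt/\log N}\rfloor\big\},\qquad\theta^2=\frac{\gamma D\log N}{dt},
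\]
where $\gamma\le1/4$ is chosen below. Then $\psi/4\le l\log N\le\psi$ and $l\theta\le D/2$. Let $A$ be the sum of the matrices of $l$ independent uniform permutations $\pi_1,\dots,\pi_l$ of $\{1,\dots,m\}$, and set
\[
L^A=L_0+\theta\begin{pmatrix}lI&-A\\-A^T&lI\end{pmatrix}\in\cL_{k,D},\qquad\bar L=\E L^A.
\]
Let $P_A$ and $\bar P$ be the laws of the trajectory under $L^A$ and $\bar L$. The rows of $L^A-\bar L$ are orthogonal to the kernel of $L^A$, and the nonzero eigenvalues of $L^A$ are at least $cD$. Therefore
\[
\mathrm{KL}(P_A\,\|\,\bar P)=\tfrac12\E_{P_A}\|L^A-\bar L\|_X^2\le C\frac{dt}D\|L^A-\bar L\|_F^2.
\]
As $\E\|A-\E A\|_F^2\le lm$, the average of this divergence over $A$ is at most $C\gamma lm\log N$.

Fix a possible value $A'$ of $A$. If $\|A-A'\|_F^2\le lm/2$, then $A'_{i,\pi_r(i)}>0$ for at least $lm/2$ pairs $(r,i)$. For one permutation and $j$ given indices $i$, this has probability at most $l^j(m-j)!/m!\le(el/m)^j$. Since $l\le N^{1-\alpha}$, for $N\ge N_0(\alpha)$ we obtain
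\[
\Prob\big(\|A-A'\|_F^2\le lm/2\big)\le2^{lm}(el/m)^{lm/2}\le\exp\big(-\tfrac14\alpha lm\log N\big).
\]
Given $\check L$, let $\hat A$ be a value of $A'$ for which $L^{A'}$ is closest to $\check L$ in the norm defining $\mathcal R$. Let $S$ be the event $\|A-\hat A\|_F^2\le lm/2$. If $X\sim\bar P$ were independent of $A$, the probability of $S$ would obey the last bound. The data processing inequality, as in the proof of Fano's lemma, therefore gives
\[
\Prob(S)\le\frac{C\gamma lm\log N+\log2}{\frac14\alpha lm\log N}\le\frac14
\]
under the true joint law, for $\gamma=c\alpha$ and $N\ge N_0(\alpha)$.

Outside $S$ we have $\frac{dt}D\|L^{\hat A}-L^A\|_F^2\ge\gamma lm\log N\ge c\alpha N\psi$. The rows of $L^{\hat A}-L^A$ lie in $\cC_l$. By~\eqref{eq:RE}, we also have $\|L^{\hat A}-L^A\|_X^2\ge c\alpha N\psi$ outside a further event of probability at most $1/N$. Finally, $\mathcal R(\check L)\ge\frac14\mathcal R(L^{\hat A})$ when $L=L^A$, by the choice of $\hat A$. So the claimed bound holds with probability at least $1/2$ on average over $A$, and hence for some $A$.
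\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recip}]
Let $m=N/2$. Join the first $m$ particles by an expander with unit stiffnesses, and leave the others free, so that $X^j=W^j$ for $j>m$. By~\eqref{eq:lik}, the vector $\tilde L_i-L_i$ lies in $\cC_3$ and maximizes $-M_i(\nu)-\frac12\|\nu\|_X^2$ over a set that contains all vectors
\begin{equation}\label{eq:test}
\nu=\sum_{j>m}\delta_j(e_i-e_j),\qquad\delta_j\ge0.
\end{equation}

We first bound the noise from above. Apply Lemma~\ref{lem:conc} with $\kappa=100\sqrt{t\log N}$, $n=\lceil C_0\kappa\rceil$ and the norm $p_1$. By~\eqref{eq:l1}, $p_1(\nu)^2\le64(1+6t/n)(\log N)\|\nu\|_\mu^2\le\kappa\|\nu\|_\mu^2$ on $\cC_3$. Thus, with probability at least $0.9$,
\begin{equation}\label{eq:rowupper}
|M_i(\nu)|\le C(t\log N)^{1/4}\|\nu\|_X\qquad\text{for all }i\text{ and all }\nu\in\cC_3.
\end{equation}

Next fix $i\le m$. We choose the $\delta_j$ so that the free particles imitate the noise of particle $i$. Let $r=\lfloor\sqrt t\rfloor$, $\varphi_l(s)=\sqrt{2/t}\sin(\pi ls/t)$, and
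\[
h=\sum_{l=1}^r\varphi_l\int_0^t\varphi_l\,\rd W^i,\qquad\delta_j=\frac2m\Big(\int_0^th'\,\rd W^j\Big)_+,\qquad\bar\delta=\sum_{j>m}\delta_j.
\]
Then $\|h\|^2$ is chi-squared with $r$ degrees of freedom, and $\|h'\|\le\pi\|h\|/\sqrt t$. Define the errors $E_1,E_2$ by
\[
\sum_{j>m}\delta_jW^j=h+E_1,\qquad\sum_{j>m}\delta_j\int_0^tW^j\,\rd W^i=\|h\|^2+E_2.
\]
Given $W^i$, both sums have i.i.d.\ terms, and $\int_0^tW^j\,\rd W^i=\int_0^t(W^i_t-W^i_s)\,\rd W^j_s$. Centered jointly Gaussian variables satisfy $\E[Y_+Y']=\frac12\E[YY']$ and $\E[Y^2Y'^2]\le3\E Y^2\,\E Y'^2$. Since $\int_0^th'(s)(W^i_t-W^i_s)\,\rd s=\|h\|^2$, the errors are conditionally centered, and
\[
\E\frac{\|E_1\|^2+E_2^2}{\|h'\|^2}\le\frac{Ct^2}m\le Ct,\qquad\E\frac{\bar\delta^2}{\|h'\|^2}\le4.
\]
Also $\E(X^i_s)^2\le s/m+C\le C$, so $\E\|X^i\|^2=\E(\int_0^tX^i\,\rd W^i)^2\le Ct$. By Markov's inequality, and because $t$ is large, with probability at least $0.9$ we have $\|h\|^2\ge r/2$ and
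\[
\|E_1\|+|E_2|+\bar\delta\|X^i\|+\bar\delta\Big|\int_0^tX^i\,\rd W^i\Big|\le C\sqrt t\,\|h'\|\le C\|h\|.
\]
Call $i$ good in this case. The vector~\eqref{eq:test} then has $\|\nu\|_X\le C\|h\|$ and $-M_i(\nu)\ge\|h\|^2-C\|h\|\ge\frac12\|h\|^2$. A suitable positive multiple of $\nu$ gives the objective a value of at least $c\|h\|^2\ge c\sqrt t$. Hence $-M_i(\tilde L_i-L_i)\ge c\sqrt t$, and~\eqref{eq:rowupper} gives $\|\tilde L_i-L_i\|_X^2\ge c\sqrt{t/\log N}$. By Markov's inequality, at least half of the indices $i\le m$ are good with probability at least $0.8$. Summing over them proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Lemma~\ref{lem:conc} applies to any positive semidefinite drift matrix, so it applies to $\bL$. It suffices to find a norm for which~\eqref{eq:selfreg} holds. Let $L$ be the Laplacian with $w_{ij}=\lambda_{\min}(\Theta_{ij})$. Then $L\otimes I_d\preceq\bL\preceq\chi L\otimes I_d$, so for $\mu>0$,
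\begin{equation}\label{eq:loewner}
(\bL+\mu I)^{-1}\preceq(L+\mu I)^{-1}\otimes I_d\preceq\chi(\bL+\mu I)^{-1}.
\end{equation}
Let $p$ be given by Lemma~\ref{lem:penalty} for $L$ and $\omega=4\sqrt{2(k+1)\log(Nd)}$. For $\nu=(\nu^1,\dots,\nu^d)\in(\R^N)^d$, put $\mathbf p(\nu)=2\sum_ap(\nu^a)$. Since $p\ge\omega\|\cdot\|_\mu$, the variable $p^*(g)$ is an $\omega^{-1}$-Lipschitz function of a standard Gaussian vector. Let $\mathbf g$ and $\|\cdot\|_{\mu,\bL}$ be defined by~\eqref{eq:gff} for $\bL$, and let $g^1,\dots,g^d$ be independent copies of $g$. By~\eqref{eq:loewner} and Jensen's inequality,
\[
\E\mathbf p^*(\mathbf g)\le\tfrac12\E\max_ap^*(g^a)\le\tfrac12\big(1+\sqrt{2\log d}/\omega\big)\le1.
\]

Let $\Delta=\hat\bL-\mathbf B$, with blocks $\Delta_{ij}$. For $v\in\R^d$, the $N\times N$ matrix $\Delta[v]=(v^T\Delta_{ij}v)_{ij}$ satisfies~\eqref{eq:rows}. Writing $\Delta^{ab}=(e_a^T\Delta_{ij}e_b)_{ij}$, we have $\Delta[e_a\pm e_b]=\Delta^{aa}+\Delta^{bb}\pm2\Delta^{ab}$. Apply Lemma~\ref{lem:penalty} to these two matrices, whose difference is $4\Delta^{ab}$. This gives
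\[
\sum_ip(\Delta^{ab}_i)\le C\omega\sum_i\big(\|\Delta^{aa}_i\|_\mu+\|\Delta^{bb}_i\|_\mu+\|\Delta^{ab}_i\|_\mu\big).
\]
The row of $\Delta$ indexed by $(i,a)$ is $\Delta_{(i,a)}=(\Delta^{ab}_i)_{b\le d}$, and $\|\Delta^{ab}_i\|_\mu\le\sqrt\chi\,\|\Delta_{(i,a)}\|_{\mu,\bL}$ by~\eqref{eq:loewner}. Summing over $a$ and $b$,
\[
\sum_{i,a}\mathbf p(\Delta_{(i,a)})\le C\omega d\sqrt\chi\sum_{i,a}\|\Delta_{(i,a)}\|_{\mu,\bL}.
\]
This is~\eqref{eq:selfreg} with $\kappa=C[\chi d^2\omega^2+\log(1/\varepsilon)]$. The proof of~\eqref{eq:oracle} now applies with $Nd$ rows.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

This section first reduces the trajectory to the Gaussian free field, and then proves the free field inequality that replaces a penalty. We use Gaussian concentration for Lipschitz functions and the contraction principle in their standard forms~\cite{LT}.

\subsection{Concentration inequalities for Ornstein--Uhlenbeck processes without mixing}

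We need two results on Talagrand's functional $\gamma_2$. The majorizing measure theorem~\cite{Tal} gives $\gamma_2(T,\|\cdot\|_\mu)\le C\,\E\sup_{\nu\in T}\nu\cdot g$ for $T\subset\R^N$. The second result is~\cite[Theorem 3.1]{KMR}. Let $\mathcal A$ be a set of matrices, and put $\gamma=\gamma_2(\mathcal A,\|\cdot\|)$, $r_F=\sup_{\mathcal A}\|A\|_F$ and $r_o=\sup_{\mathcal A}\|A\|$. If $\xi$ is standard Gaussian and $u\ge1$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:KMR}
\sup_{A\in\mathcal A}\big||A\xi|^2-\|A\|_F^2\big|\le C\big[(\gamma+\sqrt u\,r_o)(\gamma+r_F)+ur_o^2\big].
\end{equation}
This extends to bounded subsets of a finite-dimensional space of Hilbert--Schmidt operators. Indeed, truncation in orthonormal bases does not increase $\gamma$, $r_F$ or $r_o$, and it converges uniformly on such sets.

\begin{lem}[Reduction to the free field]\label{lem:conc}
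There is a universal constant $C_0\ge1$ with the following property. Let $X$ solve~\eqref{eq:OU} for any symmetric positive semidefinite $L$, under (G) or (A). Let $\kappa\ge\max\{\log N,dq\}$, let $n\ge C_0\kappa/d$ be an integer, and suppose $dt\ge C_0\tau\kappa$. Put $\mu=n/t$, and let $p$ be a norm on $\R^N$ with $\E p^*(g)\le1$. Then with probability at least $1-4Ne^{-\kappa}$, for all $\nu\in\R^N$ and all $i$,
\begin{align}
\sqrt{dt}\,\Big(\|\nu\|_\mu-\frac{p(\nu)}{2\sqrt\kappa}\Big)&\le C\|\nu\|_X,\label{eq:lower}\\
|M_i(\nu)|&\le C\sqrt{dn}\,\|\nu\|_X+C\sqrt{dt}\,\big(p(\nu)+\sqrt{dn}\,\|\nu\|_\mu\big).\label{eq:noise}
\end{align}
\end{lem}

\begin{proof}
Put $\eta=C_0^{-1/2}$. The constants $C,c$ in this proof do not depend on $C_0$. Let $(u_a)$ be an orthonormal eigenbasis of $L$ with eigenvalues $\lambda_a$, and put $\nu^a=\nu\cdot u_a$. Let $H=L^2[0,t]$ and $\mathsf e_\lambda(s)=e^{-\lambda s}$. Operators on $H$ act coordinatewise on $H^d$.

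\medskip\noindent\emph{Step 1: removing low frequencies and the transient.}
We choose a subspace $\cV\subset H$ of dimension at most $2n$ that contains $\cos(\pi ls/t)$ for $0\le l<n$. Let $P$ be the orthogonal projection onto $\cV^\perp$. Expanding in cosines gives
\begin{equation}\label{eq:poincare}
\|Ph\|\le\|h'\|/\mu
\end{equation}
for absolutely continuous $h$. We claim that $\cV$ can be chosen so that
\begin{equation}\label{eq:transient}
\sum_a(\lambda_a+\mu)\,\|P\mathsf e_{\lambda_a}\|^2\,|u_a^T\E X_0|^2\le\eta^2dt.
\end{equation}
Under (G) the left side is zero, and we take the span of the cosines.

Under (A), cut $[0,t]$ at the points $2^{-j}t$ for $1\le j\le j_0=\lceil\log_2(1+\|L\|t)\rceil$. Add to $\cV$ all piecewise polynomials of degree at most $r$ on these intervals. For $0<\lambda\le\|L\|$, let $f_\lambda$ equal, on each interval, the Taylor polynomial of $\mathsf e_\lambda$ of degree $r-1$ at the right endpoint $y$. Either $y\le2s$ or $\lambda y\le1$, so
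\[
|\mathsf e_\lambda(s)-f_\lambda(s)|=e^{-\lambda y}\sum_{l\ge r}\frac{(\lambda(y-s))^l}{l!}\le(2/3)^re^{\lambda y/2-3\lambda s/2}\le\sqrt e\,(2/3)^re^{-\lambda s/2}.
\]
Thus $\lambda\|\mathsf e_\lambda-f_\lambda\|^2\le3(4/9)^r$. Both $f_\lambda$ and its primitive lie in $\cV$. The first fact gives $\|P\mathsf e_\lambda\|\le\|\mathsf e_\lambda-f_\lambda\|$. The second, with~\eqref{eq:poincare} applied to $\mathsf e_\lambda+\lambda\int_0^\cdot f_\lambda$, gives $\mu\|P\mathsf e_\lambda\|\le\lambda\|\mathsf e_\lambda-f_\lambda\|$. Hence $(\lambda+\mu)\|P\mathsf e_\lambda\|^2\le6(4/9)^r$, and this also holds for $\lambda=0$ because $P1=0$. Take the least $r\ge1$ with $6(4/9)^r\|x_0\|_F^2\le\eta^2dt$. Then~\eqref{eq:transient} holds. For large $C_0$, the added dimension is $(r+1)(j_0+1)\le Cq\log C_0\le C_0q\le n$, as required.

Write $\bar x_\nu=\E[\nu^TX]=\sum_a\nu^a\,\mathsf e_{\lambda_a}u_a^T\E X_0\in H^d$. By~\eqref{eq:transient} and the Cauchy--Schwarz inequality,
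\begin{equation}\label{eq:mean}
\|P\bar x_\nu\|\le\eta\sqrt{dt}\,\|\nu\|_\mu.
\end{equation}

\medskip\noindent\emph{Step 2: the filtered modes.}
Let $G_\lambda f(s)=\int_0^se^{-\lambda(s-u)}f(u)\,\rd u$. Let $v_a$ be the variance of each coordinate of $u_a^TX_0$, so that $\lambda_av_a\le1+\lambda_a\tau$. Define operators from $H\oplus\R$ to $H$ by
\[
U_a(f,z)=G_{\lambda_a}f+\sqrt{v_a}\,z\,\mathsf e_{\lambda_a},\qquad R_a=PU_a.
\]
Write $\lambda=\lambda_a$. If $h=U_a(f,z)$, then $f=h'+\lambda h$ and $h(0)^2=v_az^2$. Expanding $\|f\|^2$ gives $\|h'\|^2+\lambda^2\|h\|^2\le\|f\|^2+\lambda v_az^2$. Together with~\eqref{eq:poincare}, this implies
\begin{equation}\label{eq:op}
\|R_a\|^2\le\frac{1+\lambda\tau}{\lambda^2+\mu^2}\le\frac{2(\mu^{-1}+\tau)}{\lambda+\mu}\le\frac{4\eta^2dt}{\kappa(\lambda+\mu)}.
\end{equation}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $G_\lambda$. The same argument with $z=0$ gives $\|PG_\lambda\|^2\le(\lambda^2+\mu^2)^{-1}$. Projecting out only the first $j\ge1$ cosines, it gives $\sigma_{j+1}^2\le(\lambda^2+j^2/t^2)^{-1}$. Therefore
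\[
\|PG_\lambda\|_F^2\le\frac{n+1}{\lambda^2+\mu^2}+\sum_{j>n}\frac1{\lambda^2+j^2/t^2}\le\frac{6t}{\lambda+\mu}.
\]
Conversely, each $h$ in the span of $\sin(\pi ls/t)$, $1\le l\le j$, satisfies $h=G_\lambda(h'+\lambda h)$ and $\|h'+\lambda h\|\le(\lambda+\pi j/t)\|h\|$. So $\sigma_j\ge(\lambda+\pi j/t)^{-1}$, and $\|PG_\lambda\|_F^2\ge\sum_{j>2n}\sigma_j^2\ge ct/(\lambda+\mu)$. Since $\|PG_\lambda\|_F^2\le\|R_a\|_F^2\le\|PG_\lambda\|_F^2+\|R_a\|^2$ and $\kappa\ge d$, we conclude that
\begin{equation}\label{eq:HS}
\frac{ct}{\lambda_a+\mu}\le\|R_a\|_F^2\le\frac{Ct}{\lambda_a+\mu}.
\end{equation}

Let $\xi=(\xi_a)$ be the isonormal Gaussian process on $\mathbb H=\bigoplus_a(H\oplus\R)^d$ in which $\xi_a$ consists of the white noise $u_a^T\rd W$ and the standardized value of $u_a^TX_0$. When $v_a=0$, the latter is replaced by an independent standard Gaussian vector. Then
\[
\nu^TX=\bar x_\nu+U_\nu\xi,\qquad U_\nu\xi=\sum_a\nu^aU_a\xi_a.
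\]
Put $R_\nu=PU_\nu$. Since $R_\nu R_\nu^*=\sum_a(\nu^a)^2R_aR_a^*$ on $H^d$, the bounds~\eqref{eq:op} and~\eqref{eq:HS} give
\begin{equation}\label{eq:Rnu}
\|R_\nu\|\le2\eta\sqrt{dt/\kappa}\,\|\nu\|_\mu,\qquad c\,dt\,\|\nu\|_\mu^2\le\|R_\nu\|_F^2\le C\,dt\,\|\nu\|_\mu^2.
\end{equation}

\medskip\noindent\emph{Step 3: proof of~\eqref{eq:lower}.}
Let $\bar p=p+\sqrt\kappa\|\cdot\|_\mu$, $T=\{\bar p\le1\}$ and $\varrho=\sqrt{dt/\kappa}$. Then $\E\sup_T\nu\cdot g\le1$ and $\sup_T\|\nu\|_\mu\le\kappa^{-1/2}$. For $\mathcal A=\{R_\nu:\nu\in T\}$, the majorizing measure theorem and~\eqref{eq:Rnu} give
\[
\gamma\le C\eta\varrho,\qquad r_F\le C\varrho,\qquad r_o\le2\eta\varrho/\sqrt\kappa.
\]
With $u=\kappa$, the right side of~\eqref{eq:KMR} is at most $C\eta\varrho^2$. By homogeneity, with probability at least $1-2e^{-\kappa}$ we have $\|R_\nu\xi\|\ge\|R_\nu\|_F-C\sqrt\eta\,\varrho\,\bar p(\nu)$ for all $\nu$. Using~\eqref{eq:mean},
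\[
\|\nu\|_X\ge\|R_\nu\xi\|-\|P\bar x_\nu\|\ge\sqrt{dt}\,\Big[(c-C\sqrt\eta)\|\nu\|_\mu-C\sqrt\eta\,\frac{p(\nu)}{\sqrt\kappa}\Big].
\]
This implies~\eqref{eq:lower} when $C_0$ is large enough.

\medskip\noindent\emph{Step 4: proof of~\eqref{eq:noise}.}
Define $J_i:\mathbb H\to H^d$ by $J_i((f_a,z_a)_a)=\sum_au_a(i)f_a$, so that $J_i\xi$ is the white noise $\rd W^i$. Then $\zeta_i=(I-P)J_i\xi$ is a standard Gaussian vector in $\cV^d$.

For a Hilbert--Schmidt operator $S$ on $\mathbb H$, let $Q(S)$ be the centered quadratic form in $\xi$. It equals $\langle S\xi,\xi\rangle-\tr S$ when $S$ has finite rank, and is defined by continuity in $L^2(\Prob)$ otherwise. The It\^o integral of the adapted process $U_\nu\xi$ against $W^i$ is $Q(J_i^*U_\nu)$. Indeed, this is immediate for adapted step processes that are linear in $\xi$, for which the trace vanishes, and it passes to the limit. Splitting $U_\nu=(I-P)U_\nu+R_\nu$, we obtain
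\begin{equation}\label{eq:split}
M_i(\nu)=\langle\nu^TX,\zeta_i\rangle+\int_0^tP\bar x_\nu\cdot\rd W^i-\tr\big(J_i^*(I-P)U_\nu\big)+Q(J_i^*R_\nu).
\end{equation}
We bound the four terms uniformly in $\nu$.

With probability at least $1-e^{-\kappa}$ we have $\|\zeta_i\|\le\sqrt{2dn}+\sqrt{2\kappa}$. The first term is then at most $C\sqrt{dn}\,\|\nu\|_X$ in absolute value.

By the Cauchy--Schwarz inequality and~\eqref{eq:transient}, the second term is at most $\|\nu\|_\mu$ times the norm of a centered Gaussian vector that does not depend on $\nu$ and has second moment at most $dt$. So it is at most $C\sqrt{\kappa\,dt}\,\|\nu\|_\mu$ with probability at least $1-e^{-\kappa}$.

The trace in the third term equals $d\sum_a\nu^au_a(i)\tr((I-P)G_{\lambda_a})$. The operator $G_\lambda+G_\lambda^*$ has kernel $e^{-\lambda|s-u|}$. It is positive semidefinite, with trace $t$ and norm at most $2/\lambda$. Hence
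\[
0\le\tr\big((I-P)G_\lambda\big)\le\min\Big\{\frac t2,\frac{2n}\lambda\Big\}\le\frac{3n}{\lambda+\mu}\le3\sqrt{\frac{nt}{\lambda+\mu}}.
\]
As $\sum_au_a(i)^2=1$, the third term is at most $3\sqrt{dt}\sqrt{dn}\,\|\nu\|_\mu$ in absolute value.

For the fourth term we decouple. Let $\xi'$ be an independent copy of $\xi$. Subtract the same quadratic form in $\xi'$, apply Jensen's inequality, and rotate $(\xi,\xi')$ by $\pi/4$. This gives
\[
\Big\|\sup_T|Q(J_i^*R_\nu)|\Big\|_{L^\kappa(\Prob)}\le2\Big\|\sup_T|\langle R_\nu\xi,J_i\xi'\rangle|\Big\|_{L^\kappa(\Prob)}.
\]
Given $\xi'$, the process on the right has the law of $\sum_a\nu^ay_a\,(u_a\cdot g)$, where $y_a=\sqrt{\lambda_a+\mu}\,\|R_a^*J_i\xi'\|$ and $g$ is independent of $\xi'$. By the contraction principle, the right side is at most
\[
2\,\big\|\max_ay_a\big\|_{L^\kappa(\Prob)}\ \Big\|\sup_T|\nu\cdot g|\Big\|_{L^\kappa(\Prob)}.
\]
The last factor is at most $C$, since the supremum has mean at most $1$ and Lipschitz constant at most $\kappa^{-1/2}$. By~\eqref{eq:HS} and~\eqref{eq:op}, each $y_a$ has mean at most $C\sqrt{dt}$ and Lipschitz constant at most $2\sqrt{dt/\kappa}$. Hence $\|\max_ay_a\|_{L^\kappa(\Prob)}\le CN^{1/\kappa}\sqrt{dt}\le C\sqrt{dt}$. By Markov's inequality, with probability at least $1-e^{-\kappa}$ we have $|Q(J_i^*R_\nu)|\le C\sqrt{dt}\,\bar p(\nu)$ for all $\nu$.

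Since $\kappa\le dn$, these four bounds and~\eqref{eq:split} give~\eqref{eq:noise}. The total failure probability is at most $(3N+2)e^{-\kappa}\le4Ne^{-\kappa}$.
\end{proof}

\subsection{Self-regularization bounds for elastic networks}

In this subsection $L\in\cL$ and $\mu>0$ are arbitrary. We regard vectors in $\R^N$ as functions on the particles, with energy
\[
\cE(f)=f^T(L+\mu I)f=\sum_{i<j}w_{ij}\big(f(i)-f(j)\big)^2+\mu\sum_if(i)^2.
\]
By the Cauchy--Schwarz inequality, $\nu\cdot f\le\|\nu\|_\mu\,\cE(f)^{1/2}$.

\begin{lem}[Tilting the free field]\label{lem:tilt}
There are a deterministic vector $b\in\R^N$ and a random variable $\rho\ge0$ with $\E\rho\le2\sqrt{2\log N}$ such that
\[
\nu\cdot(g+b)\le\rho\sqrt{k+1}\,\|\nu\|_\mu\qquad\text{for all }k\ge0\text{ and all }\nu\in\cC_k.
\]
\end{lem}

\begin{proof}
We choose $b$ by the variational argument of semi-discrete optimal transport~\cite{AHA}. The function $\Phi(b)=\E\min_j(g_j+b_j)$ is continuous and at most $\min_jb_j$, so it attains its maximum on the hyperplane $\sum_jb_j=0$. Since $g$ has a density, ties have probability zero. Thus $\Phi$ is differentiable, and $\partial_z\Phi(b)$ is the probability that $g+b$ has its minimum at $z$. At a maximizer these derivatives are all equal. Fix such a $b$ and put $f=g+b$. Then
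\[
\Prob\big(f(z)=\min f\big)=1/N\qquad\text{for every }z.
\]

For each $z$, let $A_z$ be the function of least energy such that $f-A_z$ attains its minimum at $z$, and put $\rho_z=\cE(A_z)^{1/2}$. Then $\rho_z$ is the Euclidean distance from the standard Gaussian vector $(L+\mu I)^{1/2}g$ to a closed convex set of Gaussian measure $1/N$. By Gaussian concentration,
\[
1/N=\Prob(\rho_z=0)\le\exp\big(-(\E\rho_z)^2/2\big),
\]
so $\E\rho_z\le\sqrt{2\log N}$. The variables $\rho_z-\E\rho_z$ are sub-Gaussian with variance proxy $1$. Hence $\rho=\max_z\rho_z$ has $\E\rho\le2\sqrt{2\log N}$.

Let $\nu\in\cC_k$ be nonzero, and let $S=\{z:\nu_z>0\}$, so that $1\le|S|\le k+1$. Put $c_z=\min(f-A_z)$. Then $A_z+c_z\le f$, with equality at $z$. So the pointwise maximum
\[
F=\max_{z\in S}\,(A_z+c_z)
\]
satisfies $F\le f$ everywhere and $F=f$ on $S$. Since $\nu\le0$ outside $S$, we get $\nu\cdot f\le\nu\cdot F$. Since the entries of $\nu$ sum to zero, $\nu\cdot F=\nu\cdot F_0$ for $F_0=F-\max_{z\in S}c_z$. Moreover,
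\[
|F_0(i)-F_0(j)|\le\max_{z\in S}|A_z(i)-A_z(j)|,\qquad|F_0(i)|\le\max_{z\in S}|A_z(i)|.
\]
The stiffnesses are nonnegative, so $\cE(F_0)\le\sum_{z\in S}\cE(A_z)\le(k+1)\rho^2$. Therefore $\nu\cdot f\le\|\nu\|_\mu\,\cE(F_0)^{1/2}\le\rho\sqrt{k+1}\,\|\nu\|_\mu$.
\end{proof}

The last lemma turns the tilt into a norm. This norm dominates the noise, as a well-tuned penalty would, and the constraints of the model already bound its sum over the rows. It depends on the unknown network, but it appears only in the analysis.

\begin{lem}[The implicit penalty]\label{lem:penalty}
Let $k\ge0$ and $\omega\ge4\sqrt{2(k+1)\log N}$. There is a norm $p\ge\omega\|\cdot\|_\mu$ on $\R^N$ with $\E p^*(g)\le1$ such that
\[
\sum_ip(\nu_i)\le5\omega\sum_i\|\nu_i\|_\mu
\]
for all vectors $\nu_1,\dots,\nu_N\in\cC_k$ with $\sum_i\nu_i=0$.
\end{lem}

\begin{proof}
Take $b$ and $\rho$ from Lemma~\ref{lem:tilt}, and put $\phi(\nu)=\omega\|\nu\|_\mu-b\cdot\nu$. Taking expectations in that lemma gives $b\cdot\nu\le\frac\omega2\|\nu\|_\mu$ on $\cC_k$. Hence $\phi\ge\frac\omega2\|\cdot\|_\mu$ on $\cC_k$, and the set $T=\{\nu\in\cC_k:\phi(\nu)\le1\}$ is compact with $\sup_T\|\nu\|_\mu\le2/\omega$. For $\nu\in T$,
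\[
\nu\cdot g\le\rho\sqrt{k+1}\,\|\nu\|_\mu-b\cdot\nu\le\frac{2\rho\sqrt{k+1}}\omega+1.
\]
So $\E\sup_T\nu\cdot g\le2$. As $0\in T$ and $g$ is symmetric, $\E\sup_T|\nu\cdot g|\le4$.

The set $T$ contains positive multiples of all $e_i-e_j$, so it spans the vectors with zero sum. Let $\nu_0$ be a constant vector with $\|\nu_0\|_\mu=1/\omega$. Let $p_0$ be the norm whose unit ball is the absolutely convex hull of $T\cup\{\nu_0\}$. Then $\E p_0^*(g)\le5$, $p_0\ge\frac\omega2\|\cdot\|_\mu$, and $p_0\le\phi$ on $\cC_k$. The norm $p=5p_0$ therefore has the first two properties, and
\[
\sum_ip(\nu_i)\le5\sum_i\phi(\nu_i)=5\omega\sum_i\|\nu_i\|_\mu-5\,b\cdot\sum_i\nu_i=5\omega\sum_i\|\nu_i\|_\mu.\qedhere
\]
\end{proof}

\end{document}
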